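# NON-CROSSING CONSTRAINTS CAN COST QUANTILE REGRESSION ITS ROOT-$n$ RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear quantile curves that cross can be repaired by sorting them or by fitting them under non-crossing constraints. Sorting keeps the root-$n$ rate when the linear model is misspecified. This paper develops the corresponding theory for constraints. We consider a fixed number $d$ of bounded, continuously distributed regressors, a positive Lipschitz conditional density, and either a finite grid or a compact interval of quantile levels. If the constraints are imposed on a fixed polytope containing the support, the estimator is root-$n$ consistent, and its limit is the projection of a Gaussian process on a cone. If they are imposed at the observed regressors, $d\ge2$, and the support is a smooth, positively curved convex body, there is a dichotomy. The $L^2$ rate is $n^{-1/2}$ when the population regression quantiles do not cross on the support. It is exactly $n^{-1/(d+1)}$ when they do, and no deterministic recentering improves it. For an interval of levels, under a regularity condition on the points where the population planes meet, we also find the limit law at a randomly drawn level. It is the slope of a concave majorant, as in Chernoff's law, with Brownian motion replaced by the convex hull of a Poisson process.

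## 1. Introduction

Let $(Y_i,Z_i)$, $i\le n$, be i.i.d., with $Z_i\in\mathbb R^d$ and $X_i=(1,Z_i)$. Quantile regression fits a plane $x\cdot b(u)$ separately at each level $u$, and the fitted planes may cross. Chernozhukov, Fernández-Val and Galichon (2006, 2010) proposed to sort the fitted values at each $x$. The main alternative is to forbid crossing during the fit. With $\rho_u(t)=t(u-1\{t<0\})$, it solves

$$\min_{b(\cdot)}\int\frac1n\sum_{i=1}^n\rho_u\big(Y_i-X_i\cdot b(u)\big)\,du\quad\text{s.t. } u\mapsto(1,z)\cdot b(u)\text{ is nondecreasing for all }z\in R.\tag{1.1}$$

The integral may be replaced by a sum over a grid of levels. The region $R$ is either fixed in advance or taken to be the set of observed regressors. The latter choice needs no tuning, and is equivalent to taking their convex hull $K_n$.

As for sorting, two cases must be distinguished.

1. (Monotonically correct case.) The population regression quantiles do not cross on the region. Crossing is then due to sampling error alone.
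2. (Monotonically incorrect case.) The population regression quantiles cross, because the linear model is only an approximation. The constraints then bind in every large sample.

The purpose of this paper is to find the behavior of the solution $\hat\beta$ of (1.1) in both cases, and especially in the second. Let $\beta$ solve the population version of (1.1), and let $\|\cdot\|$ be the $L^2$ norm over levels. We assume throughout that $Z$ has a positive density on a convex body $K$ and that $Y$ has a positive, Lipschitz conditional density.

When $R$ is a fixed polytope containing $K$, we show that $\sqrt n(\hat\beta-\beta)$ converges to the projection of a Gaussian process on a convex cone. This holds in both cases, with no condition on the set of active constraints.

The main result concerns constraints at the design points. Suppose that $d\ge2$ and that $\partial K$ is smooth and positively curved. In the correct case, $\|\hat\beta-\beta\|=O_P(n^{-1/2})$. In **every** incorrect case,

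$$\|\hat\beta-\beta\|=O_P(n^{-1/(d+1)}),\qquad\text{and}\qquad\|\hat\beta-b_n\|\ne o_P(n^{-1/(d+1)})\ \text{ for all deterministic }b_n.$$

Thus a fit with finitely many coefficients per level converges at the rate $n^{-1/3}$ with two regressors and $n^{-1/10}$ with nine. The slow rate reflects sampling variability, so no deterministic bias correction removes it. The sorted curve, by contrast, stays root-$n$ consistent, and its limit has a strictly smaller expected check loss.

The reason is geometric. Binding constraints make the planes pivot about points of $\partial K$. The hull $K_n$ lies within about $n^{-2/(d+1)}$ of that boundary, but its facets have width and tilt of order $n^{-1/(d+1)}$. The estimator responds to the facets. For a continuum of levels with a regularly moving pivot, we identify the resulting limit distribution.

Constrained fitting was developed by Koenker and Ng (2005), by Takeuchi et al. (2006) for kernel methods with constraints at data points, and by Bondell, Reich and Wang (2010). The published version of the paper on sorting remarks that the statistical properties of the constrained method had not been studied. Bondell et al. then showed that, for finitely many strictly ordered quantiles, the constraints do not change the limit law. Ando, Hoshino and Tsay (2026) give asymptotic theory within a non-crossing autoregressive model. Angrist, Chernozhukov and Fernández-Val (2006) treat misspecification without constraints. Carlier, Chernozhukov and Galichon (2017) impose monotonicity on the dual variables, which gives a different estimator. We know of no earlier rate or limit law for (1.1) with design-point constraints in the incorrect case.

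Several of our tools are borrowed. For a finite grid and a fixed polytope, the cone projection is an instance of the theory of Geyer (1994). For a continuum of levels we follow the method of Mignot (1976) and Haraux (1977). It requires an approximation property that Wachsmuth (2018) proves under linear independence of the active constraints. That condition fails here even for a box, so we prove the property directly. The effect of discretizing constraints on a finite-dimensional program is studied by Still (2001). The Poisson limit of a sample hull is due to Groeneboom (1988) and Calka, Schreiber and Yukich (2013). Slopes of concave majorants appear as limits in Prakasa Rao (1969).

## 2. Constrained Quantile Curves: Analytical and Empirical Properties

### 2.1. Basic Analytical Properties.

Let $\mathcal U=[u_-,u_+]\subset(0,1)$. To treat grids and intervals together, we replace $\rho_u$ in (1.1) by $\rho_{\ell(u)}$ and integrate over $\mathcal U$. There are two choices of $\ell$.

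- In the *continuum case*, $\ell(u)=u$.
- In the *grid case*, $\ell$ is an increasing step function with finitely many values in $(0,1)$. Its jump points are called nodes, and we minimize over curves that are constant between nodes.

Averaging a curve between nodes preserves the constraints and does not increase the criterion. A grid solution therefore also minimizes over all feasible curves. We write $\hat\beta$ for any measurable minimizer. Population criteria are computed after subtracting $\rho_{\ell(u)}(Y)$, so no moments of $Y$ are needed.

We use the following assumptions.

(a) $Z$ has a density $\pi$ that is continuous and positive on a convex body $K\subset\mathbb R^d$ and zero outside it. Without loss of generality, $EZ=0$.

(b) The conditional density $f(y|z)$ is positive, bounded and continuous on $\mathbb R\times K$, and is Lipschitz in $y$ uniformly in $z$.

(c) $d\ge2$, and $\partial K$ is of class $C^2$ with positive Gauss curvature.

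Assumptions (a) and (b) are in force throughout. Assumption (c) is used from Section 3 on.

Write $b=(b_0,\tilde b)\in\mathbb R\times\mathbb R^d$ and $\iota=(1,0,\dots,0)=EX$. Primes denote derivatives in $u$. For a convex body $R$, put

$$R^+=\{m(1,z):m\ge0,\ z\in R\},\qquad R^*=\{\gamma:\gamma\cdot x\ge0\text{ for all }x\in R^+\}.$$

The feasible set $\mathcal M(R)$ consists of the curves whose increments lie in $R^*$. Let

$$S(b)=E\big[X1\{Y\le X\cdot b\}\big].$$

The unconstrained population curve $\beta^\circ$ solves $S(\beta^\circ(u))=\ell(u)\iota$. We say that the population planes *cross on $R$* if $\beta^\circ\notin\mathcal M(R)$. They are *strictly ordered on $R$* if there is $c>0$ such that

$$(1,z)\cdot\big(\beta^\circ(v)-\beta^\circ(u)\big)\ge c\big(\ell(v)-\ell(u)\big)\qquad\text{for all }u<v,\ z\in R.$$

**Proposition 1** (Basic properties of the population solution). *Let $R\supset K$ be a convex body.*

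1. *The population problem has a unique solution $\beta=\beta_R$. It is bounded. It is characterized within $\mathcal M(R)$ by the conditions*
$$\Lambda(u_+)=0,\qquad\Lambda(u)\in R^+,\qquad\int\Lambda\cdot d\beta=0,\tag{2.1}$$
*where $\Lambda(u)=\int_{u_-}^u\big(\ell(v)\iota-S(\beta(v))\big)dv$.*
2. *$\Lambda\equiv0$ if and only if the population planes do not cross on $R$. If they cross, then $d\beta$ charges the set $\{\Lambda\ne0\}$.*
3. *In the continuum case, $\beta$ is Lipschitz.*

Where $\Lambda\neq0$, write $\Lambda=m(1,z)$ with $m>0$. Condition (2.1) says that, as $u$ increases, the plane can move only by pivoting about the point $z(u)$.

### 2.2. Empirical Properties on a Fixed Region.

Let $H(u)=E[f(X\cdot\beta(u)|Z)XX^\top]$. Let $\mathbb G$ be the centered Gaussian process with the covariance function of $X(\ell(u)-1\{Y\le X\cdot\beta(u)\})$. Let $\mathcal T$ be the $L^2$ closure of the cone

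$$\Big\{b-t\beta:\ b\in\mathcal M(R)\text{ bounded},\ \int\Lambda\cdot db=0,\ t\ge0\Big\}.$$

**Proposition 2** (Fixed polytope). *Let $R\supset K$ be a fixed polytope. In both the grid and the continuum case,*

$$\sqrt n(\hat\beta-\beta)\Rightarrow\arg\min_{h\in\mathcal T}\int_{\mathcal U}\Big(\tfrac12h^\top Hh-h\cdot\mathbb G\Big)du\qquad\text{in }L^2(\mathcal U).$$

The limit is the projection of $H^{-1}\mathbb G$ on $\mathcal T$ in the inner product defined by $H$. It is Gaussian when $\mathcal T$ is a subspace. If the planes are strictly ordered on $R$, it equals $H^{-1}\mathbb G$, the limit of the unconstrained estimator.

## 3. Theory of Constraints at the Design Points

From now on $\hat\beta$ is computed with $R=K_n$, while $\beta=\beta_K$ and $\Lambda$ refer to the support $K$. Put

$$r=r_n=n^{-1/(d+1)}.$$

**Proposition 3** (The dichotomy). *Assume (a)–(c), in either the grid or the continuum case.*

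1. *If the population planes do not cross on $K$, then $\|\hat\beta-\beta\|=O_P(n^{-1/2})$. If they are strictly ordered on $K$, then $\sqrt n(\hat\beta-\beta)\Rightarrow H^{-1}\mathbb G$ in $L^2(\mathcal U)$.*
2. *If they cross on $K$, then $\|\hat\beta-\beta\|=O_P(r_n)$, and there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{b\in L^2(\mathcal U)}P\big(\|\hat\beta-b\|>c\,r_n\big)>0.$$

Since $EXX^\top$ is nonsingular, the same rates hold for the fitted quantile curves in mean square over levels and regressors. Part 2 requires nothing about where or how much the planes cross. Its constants do depend on the distribution.

The comparison with sorting follows from known facts. The unconstrained estimator is uniformly root-$n$ consistent for $\beta^\circ$ (Angrist et al., 2006), and sorting is a contraction in the uniform norm. Hence the sorted curve is uniformly root-$n$ consistent for its own limit. Sorting also never increases the integrated check loss (see Fakoor et al., 2023). Indeed, $\rho_\ell(y-q)=(q-y)_++\ell(y-q)$, and sorting preserves the integral of the first term and does not decrease $\int\ell q$. Finally, $\beta_K$ has strictly larger expected loss than $\beta^\circ$ whenever the planes cross. In the incorrect case, then, sorting gives both a smaller population loss and a faster rate.

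We turn to the limit law in the continuum case. Let $g(z)=\inf\{t>0:z\in tK\}$ be the gauge of $K$. The *contact set* is

$$\mathcal P=\{u:\Lambda(u)\ne0,\ z(u)\in\partial K\}.$$

For $u\in\mathcal P$, with $z=z(u)$, define

$$\gamma=(1,-\nabla g(z)),\qquad k=\gamma^\top H\gamma,\qquad\kappa=m\,z'^\top D^2g(z)\,z',\qquad\sigma=|\nabla g(z)|\Big(\frac{\sqrt{\mathrm{Gauss}(z)}}{\pi(z)}\Big)^{2/(d+1)}.$$

We show below that $\beta'=(1-\kappa)\gamma/k$ almost everywhere in the interior of $\mathcal P$. Thus $\kappa=0$ means that the pivot is at rest, and $\kappa=1$ means that the plane is at rest. The next assumption excludes both.

(d) The boundary of $\mathcal P$ is Lebesgue null, and $0<\kappa<1$ almost everywhere on $\mathcal P$.

Take a unit-rate Poisson process on $\{(v,y)\in\mathbb R^{d-1}\times\mathbb R:y\ge|v|^2/2\}$. Let $\mathfrak h(v)$ be the largest convex function lying below all its points. For $0<\kappa<1$, let $\mathcal L_\kappa$ be the slope at zero of the least concave majorant of

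$$t\mapsto\mathfrak h(t,0,\dots,0)-\frac{t^2}{2\kappa}.$$

The variable $\mathcal L_\kappa$ is symmetric and nondegenerate, and has moments of all orders.

**Proposition 4** (Limit law). *Assume (a)–(d) in the continuum case. Let $U$ be uniform on $\mathcal U$ and independent of the data and of the Poisson process. Then*

$$n^{1/(d+1)}\big(\hat\beta(U)-\beta(U)\big)\Rightarrow1\{U\in\mathcal P\}\ \sqrt{\kappa m\sigma}\ \mathcal L_\kappa\ \frac{\gamma}{k}\,\Big|_{u=U}.$$

*Moreover,*

$$n^{2/(d+1)}\|\hat\beta-\beta\|^2\to_P\int_{\mathcal P}\kappa m\sigma\,E[\mathcal L_\kappa^2]\,\frac{|\gamma|^2}{k^2}\,du.$$

The randomness in the limit comes entirely from the outermost regressors. The responses enter only through their population distribution.

We do not prove this limit at each fixed level. Propositions 3 and 4 also do not cover supports with flat faces or corners, or discrete or unbounded regressors.

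## 4. Illustrative Examples

*Crossing caused by heteroskedasticity.* Let $Y=s(Z)\varepsilon$ with $\varepsilon$ standard normal and independent of $Z$, and let $1/2$ be interior to $\mathcal U$. Then $\beta^\circ(1/2)=0$, and $\beta^{\circ\prime}(1/2)$ is a positive multiple of $E[XX^\top/s(Z)]^{-1}\iota$. Let $1/s$ equal one plus a narrow bump of expectation $w$ at an interior point $z_0\ne0$. Put $\Sigma=EXX^\top$ and $x_0=(1,z_0)$. As the bump narrows, $x\cdot E[XX^\top/s(Z)]^{-1}\iota$ tends to

$$1-\frac{w\,x^\top\Sigma^{-1}x_0}{1+w\,x_0^\top\Sigma^{-1}x_0}.$$

For $x=(1,tz_0)$ with $t>1$, this is negative when $w$ is large. One off-center region of low noise therefore suffices to produce the slow rate.

*A moving pivot.* Let $Z$ be uniform on the unit ball and $\mathcal U=[\frac12,\frac12+\epsilon]$. Put

$$z(u)=(\cos u,\sin u,0,\dots,0),\quad m(u)=\epsilon(u-u_-)(u_+-u),\quad\Lambda=m(1,z),\quad\beta(u)=\int_{u_-}^u(1,-z(v))\,dv.$$

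Take a smooth radial function $w\ge0$ supported in $K/2$ with $Ew(Z)=1$. Define $\lambda(u)=\iota+O(\epsilon)$ by $E[wXX^\top]\lambda=\iota-\Lambda''-\epsilon\Sigma\beta'$. For $x=(1,\zeta)$ with $\zeta\in K$, prescribe

$$F(x\cdot\beta(u_-)|\zeta)=u_--x^\top\Sigma^{-1}\Lambda'(u_-),\qquad f(x\cdot\beta(u)|\zeta)=\epsilon+w(\zeta)\frac{x\cdot\lambda(u)}{x\cdot\beta'(u)}.$$

For small $\epsilon$ this extends to a conditional law satisfying (b), and $S(\beta(u))=u\iota-\Lambda'(u)$. By Proposition 1, $\beta=\beta_K$. Here $\mathcal P=(u_-,u_+)$ and $\kappa=m$, so (d) holds.

## Appendix A. Proofs

Constants $c,C>0$ may change from line to line. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\mathcal U)$, and

$$\mathbb G_n(u,b)=\sqrt n\,(P_n-P)\big[X(\ell(u)-1\{Y\le X\cdot b\})\big].$$

The underlying class is bounded and of VC type. Hence $\mathbb G_n$ is uniformly $O_P(1)$ and asymptotically equicontinuous in $b$ on bounded sets. By (a) and (b), $S$ is Lipschitz, and on bounded sets

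$$(S(b)-S(\bar b))\cdot(b-\bar b)\ge c|b-\bar b|^2.\tag{A.1}$$

### A.1. Proof of Proposition 1.

We begin with two lemmas on the sample problem. In both, $R$ is either $K_n$ or a fixed convex body containing $K$.

**Lemma 1.** *There is $M$ such that, with probability tending to one, minimizers exist and satisfy $\sup|\hat\beta|\le M$. Each has a Lipschitz multiplier $\hat\Lambda:\mathcal U\to R^+$ that vanishes at $u_\pm$ and satisfies*

$$\int\hat\Lambda\cdot d\hat\beta=0,\qquad\hat\Lambda'=\ell\iota-S(\hat\beta)+n^{-1/2}\mathbb G_n(u,\hat\beta(u))+O(1/n).\tag{A.2}$$

*Proof.* With probability tending to one, $K_n\supset K/2$, and every $\gamma\in R^*$ satisfies $|\gamma|\le C\gamma_0$ and $\bar X\cdot\gamma\ge\gamma_0/2$. The intercept of a feasible curve is then nondecreasing and controls the variation of the curve. The centered criterion is at least $c\int|b|-C$. So a curve that does as well as the zero curve has $|b(u_*)|\le C$ for some $u_*$.

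Suppose that $b_0<-M$ on a set of positive measure. Fill the jumps of $b$ with segments, and let $b_*$ be the point of the resulting path with intercept $-M$. Replace $b$ by $b_*$ on that set. The new curve is feasible.

Every point of the segment from $b(u)$ to $b_*$ has the form $b(u_*)-\gamma$, with $\gamma\in R^*$ and $\gamma_0\ge M-C$. An observation on or below such a plane has either $Y_i\le C-\sqrt M$ or $0\le X_i\cdot\gamma\le\sqrt M$. The second condition confines $Z_i$ to a slab of width $O(M^{-1/2})$. By the Glivenko–Cantelli theorem, such observations form at most a fraction $\eta$ of the sample, where $\eta$ is as small as we like for large $M$.

Along the segment, in the direction $e=b_*-b(u)\in R^*$, the loss thus has derivative at most $(C\eta-\ell(u)/2)e_0<0$. The replacement strictly improves the criterion. The set $\{b_0>M\}$ is treated in the same way. This gives boundedness, and Helly's theorem gives existence.

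The criterion is convex and Lipschitz on $L^2$. At a minimizer it therefore has a subgradient $-\hat\Lambda'$ that is nonnegative on the cone $\mathcal M(R)$ and orthogonal to $\hat\beta$. Almost surely, no plane contains more than $d+1$ observations, which gives the formula for $\hat\Lambda'$. Set $\hat\Lambda(u_-)=0$. Testing with constant curves gives $\hat\Lambda(u_+)=0$. Testing with $\gamma1_{[u,u_+]}$, $\gamma\in R^*$, gives $\hat\Lambda(u)\in R^+$. Integration by parts gives $\int\hat\Lambda\cdot d\hat\beta=0$. □

**Lemma 2.** *Let $b\in\mathcal M(R)$ be bounded by a fixed constant, and let $\Gamma:\mathcal U\to R^+$ be Lipschitz and vanish at $u_\pm$. Both may be random. Then*

$$\|\hat\beta-b\|^2\le C\Big(\|\Gamma'-\ell\iota+S(b)\|^2+\int\Gamma\cdot db\Big)+O_P(1/n).$$

We call the two terms in parentheses the squared *residual* and the *gap*.

*Proof.* Integration by parts gives

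$$\langle\hat\Lambda'-\Gamma',\hat\beta-b\rangle=\int\hat\Lambda\cdot db+\int\Gamma\cdot d\hat\beta-\int\Gamma\cdot db\ \ge\ -\int\Gamma\cdot db.$$

By (A.1) and (A.2), the left side is at most

$$-c\|\hat\beta-b\|^2+\big(\|\Gamma'-\ell\iota+S(b)\|+O_P(n^{-1/2})\big)\|\hat\beta-b\|.$$

The claim follows from Young's inequality. □

*Claim 1 of Proposition 1.* Repeat the proof of Lemma 1 with $P$ in place of $P_n$. Uniqueness follows from (A.1), and sufficiency of (2.1) from convexity.

*Claim 2.* We have $\Lambda\equiv0$ exactly when $\beta=\beta^\circ$. Suppose that $\beta$ is constant on a component of $\{\Lambda\ne0\}$. Then $\Lambda_0'=\ell-\text{const}$ there, so $\Lambda_0$ is convex and vanishes at both ends. This contradicts $\Lambda_0>0$.

*Claim 3.* Write $d\beta=\gamma(u)\,d\beta_0$ with $\gamma(u)\in R^*$ and $\gamma_0=1$. For $d\beta_0$-almost every $u$, the nonnegative function $v\mapsto\gamma(u)\cdot\Lambda(v)$ vanishes at $v=u$. Hence, if $u\pm t\in\mathcal U$,

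$$0\le\gamma\cdot\big(\Lambda(u+t)+\Lambda(u-t)-2\Lambda(u)\big)=t^2-\int_0^t\gamma\cdot\big(S(\beta(u+s))-S(\beta(u-s))\big)ds.$$

Every $e\in R^*$ satisfies $X\cdot e\ge0$ on $K$ and $X\cdot e\ge e_0/2$ on $K/2$. The integrand is therefore at least $c(\beta_0(u+s)-\beta_0(u-s))$. It follows that $\beta_0(u+t/2)-\beta_0(u-t/2)\le Ct$.

Every interval charged by $d\beta_0$ contains such a point $u$. So $\beta_0$ is locally Lipschitz in the interior of $\mathcal U$ with a uniform constant. Hence $\beta_0$ and $\beta$ are Lipschitz. □

### A.2. Proof of Proposition 2.

**Lemma 3.** *Let $F_1,\dots,F_q\subset\mathcal U$ be closed and let $v_1,\dots,v_q$ be vectors. Suppose $V\in H^1(\mathcal U)$ satisfies $v_i\cdot V\ge0$ on $F_i$ for each $i$. Then $V$ is an $H^1$ limit of functions that satisfy each inequality on a neighborhood of the corresponding $F_i$.*

*Proof.* Let $I(u)=\{i:u\in F_i\}$. Then $I(v)\subset I(u)$ for $v$ near $u$. Call $u$ *good* if the inequalities indexed by $I(u)$ hold near $u$. The good points form an open set.

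We use descending induction on $s$. Suppose that all points with $|I(u)|>s$ are good. The remaining bad points with $|I(u)|\ge s$ split into finitely many disjoint compact sets $E_I$, on which $I(u)=I$ and $|I|=s$. Give these sets disjoint neighborhoods on whose closures $I(\cdot)\subset I$.

We modify $V$ near $E_I$ in two steps. First, on each gap of $E_I$ shorter than $\delta$, replace $V$ by linear interpolation between the endpoints. Second, on each of the finitely many other complementary intervals, near each endpoint $e\in E_I$, replace $V$ by $\chi V(e)+(1-\chi)V$. Here $\chi$ is piecewise linear, equal to one within $\delta'$ of $e$ and zero beyond $2\delta'$.

The $H^1$ change is bounded by a constant times the $L^2$ norm of $V'$ on the modified set. It tends to zero as $\delta'\to0$ and then $\delta\to0$.

Each new value is a convex combination of the old value and values taken on $E_I$. Thus all the original inequalities persist, good points with $|I(u)|\ge s$ stay good, and all points of $E_I$ become good. □

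Put $\Delta_n=\sqrt n(\hat\beta-\beta)$ and $W_n=\sqrt n(\hat\Lambda-\Lambda)$. Lemma 2 with $(b,\Gamma)=(\beta,\Lambda)$ gives $\|\Delta_n\|=O_P(1)$. By (A.2) and equicontinuity,

$$W_n'=G_n-H_n\Delta_n,$$

where $G_n\Rightarrow\mathbb G$ in $L^2$. The matrices $H_n$ are uniformly bounded and positive definite, and converge to $H$ in measure.

By almost sure representation, it suffices to treat a deterministic sequence with $G_n\to G$ in $L^2$. Integration by parts gives

$$\langle W_n',\Delta_n\rangle=n\int\hat\Lambda\cdot d\beta+n\int\Lambda\cdot d\hat\beta.\tag{A.3}$$

Both terms are nonnegative. Thus $\Delta_n$ is bounded, and both integrals are $O(1/n)$. Let $\Delta$ be a weak limit point of $\Delta_n$, and put $W'=G-H\Delta$. By lower semicontinuity, $\langle W',\Delta\rangle\ge0$.

For $h=b-t\beta$ as in the definition of $\mathcal T$,

$$\langle W_n',h\rangle=-\sqrt n\int\hat\Lambda\cdot db+t\sqrt n\int\hat\Lambda\cdot d\beta\le o(1).$$

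So $W'$ belongs to the polar cone $\mathcal T^\circ$.

It remains to show that $\Delta\in\mathcal T$. Let $\gamma_1,\dots,\gamma_J$ generate $R^*$, and write $d\beta=\sum_j\gamma_jd\varphi_j$ with $d\varphi_j\ge0$. Put $A_j=\{\gamma_j\cdot\Lambda=0\}$. By (2.1), $B_j=\operatorname{supp}d\varphi_j\subset A_j$.

Take $V'\in\mathcal T^\circ$ and $V(u_-)=0$. Testing with constants gives $V(u_+)=0$. Testing with $\gamma_j1_{[u,u_+]}$ gives $\gamma_j\cdot V\ge0$ on $A_j$. Testing with $-\beta$ then gives $\gamma_j\cdot V=0$ on $B_j$.

Apply Lemma 3 to the pairs $(\gamma_j,A_j)$ and $(-\gamma_j,B_j\cup\{u_\pm\})$. The approximants $V_i$ vanish at $u_\pm$ and satisfy $\int V_i\cdot d\beta=0$. Also $V_i+t_i\Lambda\in R^+$ for some finite $t_i$. Therefore

$$\langle V_i',\Delta_n\rangle=-\sqrt n\int V_i\cdot d\hat\beta\le t_i\sqrt n\int\Lambda\cdot d\hat\beta\to0.$$

Hence $\langle V',\Delta\rangle\le0$, and $\Delta\in\mathcal T^{\circ\circ}=\mathcal T$.

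We have shown that $\Delta\in\mathcal T$, $G-H\Delta\in\mathcal T^\circ$ and $\langle G-H\Delta,\Delta\rangle=0$. These conditions characterize the stated minimizer. Finally, (A.3) gives

$$\limsup\langle H_n\Delta_n,\Delta_n\rangle\le\langle G,\Delta\rangle=\langle H\Delta,\Delta\rangle,$$

so the convergence is strong. □

### A.3. Proof of Proposition 3.

*Part 1.* Here $\Lambda=0$ and $\beta\in\mathcal M(K)\subset\mathcal M(K_n)$. Lemma 2 with $(b,\Gamma)=(\beta,0)$ gives the rate.

Under strict ordering, $\hat\Lambda\cdot d\beta\ge c|\hat\Lambda|\,d\ell$. So (A.3) shows that every limit point $W$ vanishes on the support of $d\ell$. In the grid case $W$ is also linear between nodes. Thus $W=0$ and $\Delta=H^{-1}G$. Strong convergence follows as in A.2.

*Part 2.* We need two facts about the hull. We work on the event $K_n\supset K/2$, and let $g_n$ be the gauge of $K_n$. For $z\ne0$, put

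$$D_n(z)=\frac{g_n(z)}{g(z)}-1,\qquad T_n(z)=\max_{p\in\partial g_n(z)}|p-\nabla g(z)|.$$

Both are bounded and homogeneous of degree zero. Near $z\in\partial K$ we use the coordinates $(1-y)z+v$, where $v$ is tangent to $\partial K$ at $z$. In these coordinates the boundary is

$$y=\tfrac12v^\top D^2g(z)v+o(|v|^2),$$

uniformly in $z$.

**Lemma 4.** *Uniformly in $z\in\partial K$ and $t\ge1$,*

$$P\Big(K_n\supset K/2,\ \sup_{|\zeta-z|\le r}\big(D_n+T_n^2\big)(\zeta)>t^2r^2\Big)\le Ce^{-ct^{d+1}}.$$

*Proof.* By boundedness, it suffices to treat small $tr$. Consider the corners of a cube in the $v$ coordinates whose side is a large multiple of $tr$. At each corner place a cell inside $K$, of width $tr$, with depth and thickness of order $(tr)^2$. Each cell is empty with probability at most $e^{-cn(tr)^{d+1}}=e^{-ct^{d+1}}$.

If all cells are occupied, then $g\le g_n\le g+C(tr)^2$ within distance $2tr$ of $z$. For $|\zeta-z|\le r$, $p\in\partial g_n(\zeta)$ and $|h|\le tr$, this gives

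$$p\cdot h\le g_n(\zeta+h)-g_n(\zeta)\le\nabla g(\zeta)\cdot h+C(tr)^2.$$

Hence $T_n(\zeta)\le Ctr$. Rescaling $t$ completes the proof. □

In particular, $D_n/r^2$ and $T_n/r$ have bounded moments of every order at each point. By a union bound, their suprema are $O_P(\log n)$.

**Lemma 5.** *For each $M\ge1$ and $\delta>0$ there are $T,\epsilon>0$ with the following property. Let $z\in\partial K$, let $e\perp z$ be a unit vector, and put $p_e=(1+Tr^2)\nabla g(z)+re$. For large $n$, the event*

$$\mathcal E(e)=\big\{0\le g_n(\zeta)-p_e\cdot\zeta\le\delta r^2\ \text{ for all }|\zeta-z|\le2Mr\big\}$$

*has probability at least $\epsilon$. On this event, $|p-p_e|\le\delta r$ whenever $p\in\partial g_n(\zeta)$ and $|\zeta-z|\le Mr$.*

*Proof.* In the local coordinates, the plane $p_e\cdot\zeta=1$ is $y=Tr^2+re\cdot v+O(r^3)$. For large $T$, it lies inside $K$ over a cube whose side is a large multiple of $Mr$. The cap that it cuts from $K$ has probability $O(1/n)$.

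At each corner of the cube, place a cell of width $r$ in the layer $1-\delta r^2/4\le p_e\cdot\zeta\le1$. Each cell has probability of order $1/n$. With probability bounded away from zero, the cap is empty and all the cells are occupied. This implies $\mathcal E(e)$. The bound on subgradients follows from convexity, as in Lemma 4. □

*The upper bound.* Define

$$\Gamma^{\rm rad}=\Big(\Lambda_0,\ \frac{\tilde\Lambda}{1+D_n(\tilde\Lambda)}\Big),$$

with second component zero where $\tilde\Lambda=0$. Since $g_n(\tilde\Gamma^{\rm rad})=g(\tilde\Lambda)\le\Lambda_0$, this curve lies in $K_n^+$. Where $\tilde\Lambda\ne0$,

$$|\Gamma^{\rm rad}-\Lambda|\le CD_n(\tilde\Lambda),\qquad|(\Gamma^{\rm rad}-\Lambda)'|\le C(D_n+T_n)(\tilde\Lambda).\tag{A.4}$$

Both left sides vanish almost everywhere on $\{\tilde\Lambda=0\}$.

Use $(b,\Gamma)=(\beta,\Gamma^{\rm rad})$ in Lemma 2. The residual is $(\Gamma^{\rm rad}-\Lambda)'$, and the gap is $\int(\Gamma^{\rm rad}-\Lambda)\cdot d\beta$. By Lemma 4 and Fubini's theorem, the squared residual and the gap are $O_P(r^2)$. Hence $\|\hat\beta-\beta\|=O_P(r)$.

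*The lower bound.* Suppose that it fails. Then, along a subsequence, $\|\hat\beta-b_n\|=o_P(r)$ for deterministic curves $b_n$. We may take them uniformly bounded. By the upper bound, $\|b_n-\beta\|=O(r)$.

Let $\Lambda_n(u)=\int_{u_-}^u(\ell\iota-S(b_n))$, which is deterministic. Since $d\ge2$, we have $n^{-1/2}=o(r)$. Therefore

$$\|\hat\Lambda'-\Lambda_n'\|=o_P(r),\qquad\|\Lambda_n'-\Lambda'\|=O(r).\tag{A.5}$$

In particular, $\sup|\hat\Lambda-\Lambda|\le Cr$ with probability tending to one.

Put $\psi_n(x)=x_0-g_n(\tilde x)$, so that $K_n^+=\{\psi_n\ge0\}$. By (A.2), at $d\hat\beta_0$-almost every $u$ with $\hat\Lambda(u)\ne0$,

$$\psi_n(\hat\Lambda(u))=0,\qquad d\hat\beta=(1,-p)\,d\hat\beta_0\quad\text{with }p\in\partial g_n\big(\tilde{\hat\Lambda}(u)\big).\tag{A.6}$$

**Step 1: one of two alternatives holds.**

- (I) *Resting pivot.* There is an open interval $J$ charged by $d\beta$, and a point $z\in\partial K$, such that $\Lambda=m(1,z)$ with $m\ge c>0$. This is required throughout $J$ in the continuum case, and at the only node in $J$ in the grid case.
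- (II) *Moving pivot.* We are in the continuum case, and $\{u\in\mathcal P:\beta'(u)\ne0,\ z'(u)\ne0\}$ has positive measure.

In the grid case, (I) follows from Claim 2 of Proposition 1.

In the continuum case, let $B=\operatorname{supp}d\beta\cap\{\Lambda\ne0\}$. This set is nonempty and is contained in $\mathcal P$. It has no isolated points, because $\beta$ is continuous. If (II) fails, then $z'=0$ on $B$, since $z'$ is continuous.

Consider a gap $(v_1,v_2)$ of $B$ with both endpoints in $B$, within one component of $\{\Lambda\ne0\}$. On it $\beta$ is constant, so $\Lambda''=\iota$. Also $\Lambda'(v_1)$ is parallel to $\Lambda(v_1)$. Hence

$$\Lambda(u)=\alpha(u)\,(1,z(v_1))+\tfrac12(u-v_1)^2\iota,$$

where $\alpha$ is affine, has bounded slope, and satisfies $\alpha(v_1)=m(v_1)$. While $\alpha>0$, this vector lies in the interior of $K^+$ for $u>v_1$. So the gap has length at least $c\,m(v_1)$.

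Gaps therefore cannot accumulate at a point of $B$. It follows that $B$ contains an interval. On that interval $z$ is constant, which gives (I).

**Step 2: alternative (I) is impossible.** Take a smooth $\eta\ge0$ supported in $J$ with $\int\eta\,d\beta_0>0$, and put $\mathcal D(b)=-\int\eta'b$. Then $\mathcal D(\hat\beta)=\mathcal D(b_n)+o_P(r)$, and $\mathcal D(b_n)_0$ is bounded away from zero.

Choose $M$ so that, with probability tending to one, $\tilde{\hat\Lambda}/m$ lies within $Mr$ of $z$ at all the relevant levels. Take $\delta=1/4$ in Lemma 5. On $\mathcal E(\pm e)$, (A.6) gives

$$\Big|\frac{\widetilde{\mathcal D(\hat\beta)}}{\mathcal D(\hat\beta)_0}+p_{\pm e}\Big|\le\frac r4.$$

Both events have probability bounded away from zero, and $|p_e-p_{-e}|=2r$. But the ratio equals a deterministic vector up to $o_P(r)$. This is a contradiction.

**Step 3: alternative (II) is impossible.** Choose a compact set $\mathcal P_1\subset\mathcal P$ of positive measure on which $m$, $\beta_0'$ and $|z'|$ are at least some $c_1>0$. For $u\in\mathcal P_1$ and a constant $L$, split $J=[u,u+3Lr]$ into consecutive thirds $I_1,I_2,I_3$.

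By Fubini's theorem, Markov's inequality and Lebesgue's differentiation theorem, we can choose a deterministic $u=u_n\in\mathcal P_1$ such that the averages over $J$ behave as follows:

- those of $|\hat\beta-b_n|$ and $|\hat\Lambda'-\Lambda_n'|$ are $o_P(r)$;
- that of $|b_n-\beta|$ is at most $C_1r$, with $C_1$ independent of $L$;
- that of $|\beta_0'-\beta_0'(u_n)|$ tends to zero.

For the tent function $\eta$ of height one on $I_1$ or $I_3$, integration by parts gives

$$\int\eta\,d\hat\beta_0\ge(c_1L/2-6C_1)r-o_P(r).$$

Fix $L$ so that the coefficient is positive. By (A.6), with probability tending to one, $\psi_n(\hat\Lambda)$ has a zero in $I_1$ and a zero in $I_3$.

Let $z=z(u_n)$. The vector $z'(u_n)$ is tangent to $\partial K$. So there is a unit vector $e\perp z$ with

$$\lambda:=e\cdot\tilde\Lambda'(u_n)=m\,e\cdot z'(u_n)\ge c.$$

Choose $M$ so that $\tilde{\hat\Lambda}(u)/m(u_n)$ stays within $Mr$ of $z$ for $u\in J$, with probability tending to one. On $\mathcal E(\pm e)$, the function $\hat\Lambda_0-p_{\pm e}\cdot\tilde{\hat\Lambda}$ is then nonnegative on $J$. Its minima over $I_1$ and over $I_3$ are both at most $C\delta r^2$.

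By the choice of $u_n$, this function equals

$$F(u)\mp\lambda r(u-u_n)+\text{const}+o_P(r^2)\qquad\text{uniformly on }J.$$

Here $F=\Lambda_{n,0}-(1+Tr^2)\nabla g(z)\cdot\tilde\Lambda_n$ is deterministic and is the same for both signs. Since both events have probability bounded away from zero, the deterministic numbers

$$\Phi_\pm=\min_{I_1}\big(F\mp\lambda r(u-u_n)\big)-\min_{I_3}\big(F\mp\lambda r(u-u_n)\big)$$

satisfy $|\Phi_\pm|\le C\delta r^2+o(r^2)$.

On the other hand, $u-u_n\le Lr$ on $I_1$ and $u-u_n\ge2Lr$ on $I_3$. Hence $\Phi_+-\Phi_-\ge2\lambda Lr^2$. This is a contradiction for small $\delta$. □

### A.4. Proof of Proposition 4.

We construct a curve and a multiplier whose squared residual and gap are small compared with $r^2$, and then apply Lemma 2.

**Step 1: a scalar obstacle problem.** Let $J$ be a compact interval in the interior of $\mathcal P$ on which $0<\kappa<1$. By (2.1), $\beta'=\beta_0'\gamma$ almost everywhere on $J$. Differentiate the identity $\Lambda_0=g(\tilde\Lambda)$ twice and use $\Lambda''=\iota-H\beta'$. This gives

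$$\beta'=\frac{a\gamma}{k},\qquad a:=1-\kappa.$$

On $J$, the function $a$ is continuous and is at least some $a_0>0$. The functions $\gamma$, $k$ and $H$ are Lipschitz.

Put

$$O=(g_n-g)(\tilde\Lambda)=-\psi_n(\Lambda)\ge0.$$

Let $N$ be the smallest function on $J$ with $N\ge O$ and $N''\le a$. Equivalently, if $A''=a$, then $N-A$ is the least concave majorant of $O-A$.

Since $g_n$ is convex and Lipschitz and $\Lambda'$ is Lipschitz, we have $O''\ge-C$. Hence, in the interior of $J$,

$$-C\le N''\le a,\qquad N''=a\ \text{ off the set }\{N=O\}.\tag{A.7}$$

For fixed $u$, comparison with a parabola gives

$$N(u)\le\sup_{v\in J}\big\{O(v)-a_0(v-u)^2/2\big\}.$$

Apply Lemma 4 on consecutive intervals of length proportional to $r$. It shows that $N(u)/r^2$ has bounded moments of all orders. At distance at least $r$ from the ends of $J$, (A.7) and $N\ge0$ give $|N'(u)|\le N(u)/r+Cr$. So $N'(u)/r$ has bounded moments as well. Moreover, $\sup N\le\sup O=O_P(r^2\log n)$.

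If $N>O$ throughout an interval of length $Lr$, then $N\ge a_0L^2r^2/8$ at one of its ends. For a given interval this has probability $O(L^{-2})$. Between two points of $\{N=O\}$, the function $N$ depends only on the obstacle between them. Thus, with probability $1-O(L^{-2})$, the restriction of $N$ to $[u-Lr,u+Lr]$ agrees with the solution of the same problem posed on $[u-2Lr,u+2Lr]$.

**Step 2: the local limit.** Fix an interior point $u$ of $J$. Let $z=z(u)$, and let $Q$ be the restriction of $D^2g(z)$ to the tangent space. In the coordinates of A.3, volume is $dv\,dy/|\nabla g(z)|$, and

$$\det Q=|\nabla g(z)|^{d-1}\,\mathrm{Gauss}(z).$$

Rescale by $v=r\sqrt\sigma\,Q^{-1/2}\hat v$ and $y=r^2\sigma\hat y$. By the definition of $\sigma$, the rescaled sample converges to the unit-rate Poisson process on $\{\hat y\ge|\hat v|^2/2\}$.

By Lemma 4, the supporting planes of $K_n$ over a bounded window cut off caps of tight rescaled size. The hull over that window is therefore determined, with probability close to one, by the points in a larger bounded window. Hence the rescaled lower boundary of $K_n$ converges locally uniformly in law to $\mathfrak h$.

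Rotate $\hat v$ so that the pivot moves along the first axis, and put $t=s\sqrt{\kappa/(m\sigma)}$. We obtain

$$\frac{O(u+rs)}{r^2}\Rightarrow m\sigma\Big(\mathfrak h(t,0,\dots,0)-\frac{t^2}2\Big).$$

Subtracting $as^2/2$ from the right side leaves $m\sigma\big(\mathfrak h(t,0,\dots,0)-t^2/(2\kappa)\big)$.

The bounds and the localization in Step 1 apply equally to this limit. With (A.7), they show that $N(u+rs)/r^2$ converges jointly with the obstacle, locally in $C^1$, to the corresponding solution $N_\infty(s)$. In particular,

$$N'(u)/r\Rightarrow\sqrt{\kappa m\sigma}\,\mathcal L_\kappa,\tag{A.8}$$

with convergence of all moments.

The Poisson process is invariant under the reflection $\hat v\mapsto-\hat v$ and under the volume-preserving shears

$$(\hat v,\hat y)\mapsto\big(\hat v+h,\ \hat y+h\cdot\hat v+|h|^2/2\big).$$

Hence $N_\infty$ is stationary and $\mathcal L_\kappa$ is symmetric. If $\mathcal L_\kappa$ were degenerate, $N_\infty$ would be constant. By (A.7) it would then equal the obstacle everywhere. This is impossible, because the obstacle is piecewise a strictly concave parabola.

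At two levels with different pivots, the local Poisson limits are independent. Since $z'\ne0$, this applies to almost every pair of levels.

**Step 3: the tilts of the facets average out.** Choose measurably $p(u)\in\partial g_n(\tilde\Lambda(u))$, and put $\hat\gamma=(1,-p)\in K_n^*$. Define

$$\xi_n(u)=r^{-2}\int_u^{u+r}(a-N'')(\hat\gamma-\gamma)\,dv.$$

By (A.7) and Lemma 4, $\xi_n(u)$ has bounded moments.

In the local limit, $N''$ converges weak-$*$. The subgradients of the rescaled hull converge at every point where $\mathfrak h$ is differentiable, and each fixed point is such a point almost surely. Thus $\xi_n(u)$ converges in law to a fixed linear image of

$$\int_0^1\big(a-N_\infty''(s)\big)\big(\nabla\mathfrak h(\hat v)-\hat v\big)\Big|_{\hat v=(t,0,\dots,0)}ds.$$

The integrand is stationary. Reflection reverses the sign of its second factor and preserves the first, so its mean is zero.

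The pairwise independence from Step 2 now shows that weighted integrals of $\xi_n$ tend to zero in mean square. Consequently, for every continuous $\phi$ supported in the interior of $J$,

$$\sup_u\Big|\int_{u_-}^u\phi\,(a-N'')(\hat\gamma-\gamma)\,dv\Big|=o_P(r).\tag{A.9}$$

The supremum is covered because the integrands, divided by $r$, are bounded in probability in $L^2$. The same second-moment argument gives

$$r^{-2}\int\phi\,N'^2\,du\to_P\int\phi\,\kappa m\sigma\,E\mathcal L_\kappa^2\,du.\tag{A.10}$$

**Step 4: the approximate solution.** Fix $\eta>0$. By (d), we can choose finitely many disjoint intervals $J$ as above that cover $\mathcal P$ up to measure $\eta$. Let $0\le\theta\le\chi\le1$ be smooth cutoffs with the following properties.

- $\theta$ is supported in the interiors of these intervals. It equals one on them except on a transition set, which we take as small as needed once the intervals are fixed.
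- $\chi=1$ on a neighborhood of the closed set $\{\Lambda_0=g(\tilde\Lambda)\}$.
- The set $\{\chi>\theta,\ \Lambda\ne0\}$ has measure at most $3\eta$.

Put $w=H\gamma/k$, so that $\gamma\cdot w=1$. Define

$$\Gamma=\Lambda+\theta\big(Nw+r^{5/2}\iota\big)+(\chi-\theta)\big(\Gamma^{\rm rad}-\Lambda\big),$$

$$b'=\theta\,(a-N'')\frac{\hat\gamma}{k}+(1-\theta)\beta',\qquad b(u_-)=\beta(u_-).$$

By (A.7), $b\in\mathcal M(K_n)$ and $b'$ is bounded.

The curve $\Gamma$ lies in $K_n^+$ with probability tending to one. To see this, note that on each $J$,

$$\psi_n\big(\Lambda+Nw+r^{5/2}\iota\big)=-O+N+r^{5/2}+O_P(r^3\log^2n)\ge0.$$

Where $\chi<1$, the curve $\Lambda$ stays a fixed distance inside $K^+$, so it lies in $K_n^+$. Thus $\Gamma$ is everywhere a convex combination of points of $K_n^+$. It also vanishes at $u_\pm$.

Integration by parts and (A.9) give, uniformly in $u$,

$$b(u)-\beta(u)=-\frac{\theta\gamma}{k}N'(u)+\int_{u_-}^u\Big(\frac{\theta\gamma}{k}\Big)'N'\,dv+o_P(r).$$

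The integral is also $o_P(r)$. Indeed, $N'/r$ is bounded in probability in $L^2$ on the support of $\theta$, and $N/r\to_P0$ uniformly. So we may approximate $(\theta\gamma/k)'$ in $L^2$ by smooth functions and integrate by parts again. Hence

$$b-\beta=-\frac{\theta\gamma}{k}N'+o_P(r),\qquad S(b)-S(\beta)=-\theta N'w+o_P(r).\tag{A.11}$$

The term $\theta N'w$ cancels in the residual, which becomes

$$\Gamma'-\Lambda'+S(b)-S(\beta)=(\chi-\theta)(\Gamma^{\rm rad}-\Lambda)'+o_P(r)\qquad\text{in }L^2.$$

By (A.4), the squared norm of the first term has expectation at most $C\eta r^2$.

Now consider the gap. Where $\theta=1$, the derivative $b'$ vanishes off $\{N=O\}$. On $\{N=O\}$,

$$\Gamma\cdot\hat\gamma=-O+N+N(\hat\gamma-\gamma)\cdot w+r^{5/2}=o_P(r^2)$$

uniformly. Where $\theta=0$, (A.4) bounds the expected contribution by $C\eta r^2$.

On the transition set, $\Lambda\cdot b'\le0$. The integrand is therefore at most $C\big(N+D_n(\tilde\Lambda)+r^{5/2}\big)$. Its expected integral is at most $\eta r^2$ if the transition set is small enough.

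**Step 5: conclusion.** Lemma 2 and (A.11) give

$$\Big\|\frac{\hat\beta-\beta}{r}+\frac{\theta\gamma}{k}\,\frac{N'}{r}\Big\|^2\le\Xi_n+o_P(1),\qquad E\Xi_n\le C\eta,$$

where $C$ does not depend on $\eta$. Apply (A.8) and (A.10), and then let $\eta\to0$. The limiting integral is finite by the upper bound in Proposition 3. Since $\mathcal L_\kappa$ is symmetric, the minus sign in (A.11) does not affect the limit law. Both claims follow. □
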